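\documentclass[10pt,oneside,leqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title[The double-exponential rule for fractional powers]{A short convergence proof for the double-exponential trapezoidal rule for fractional powers of operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the double-exponential trapezoidal rule with $2n+1$ nodes for $\cL^{-\alpha}$, where $0<\alpha<1$ is fixed and $\cL$ is self-adjoint with spectrum in $[1,+\infty)$. Aceto and Novati obtained an error estimate of type $\exp(-c\sqrt{n/\ln n})$ through a series of approximations for large $n$. We give a short proof that their estimate is an upper bound for all sufficiently large $n$, with a larger $c$, once one coefficient in their scaling parameter is adjusted. The proof rests on the triangle inequality in the plane and the inequality of arithmetic and geometric means, and the poles of the integrand are never computed. A separate argument shows that, for the steps and scalings considered, our exponent is exact. It also shows that the adjustment is necessary when their strip parameter $r$ exceeds $8/9$, while none is needed for $r<8/9$.
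\end{abstract}

\maketitle

\section{Introduction}

This note deals with the quadrature error in the computation of $\cL^{-\alpha}$, a basic task in fractional diffusion. The exponent $\alpha\in(0,1)$ is fixed, and $\cL$ is a self-adjoint, possibly unbounded, operator on a Hilbert space, with spectrum in $[1,+\infty)$. We write $\mu=\min(\alpha,1-\alpha)$.

A quadrature formula for
\begin{equation}\label{rep}
\lambda^{-\alpha}=\frac{2\sin(\alpha\pi)}{\pi}\int_0^{+\infty}\frac{t^{2\alpha-1}}{1+t^2\lambda}\,dt
\end{equation}
approximates $\cL^{-\alpha}$ at the cost of one inversion per node. Bonito and Pasciak \cite{BP} analyzed the trapezoidal rule after the single-exponential (SE) substitution $t=e^x$. Aceto and Novati \cite{AN} used the double-exponential (DE) substitution $\tau t^2=\exp(\pi\sinh x)$, a scaled form of the one of Takahasi and Mori \cite{TM}. With step $h$ and scaling $\tau\ge1$, their rule is
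\begin{equation}\label{rule}
\cQ_n(\lambda)=\sin(\alpha\pi)\,\tau^{1-\alpha}\,h\sum_{\ell=-n}^{n}
\frac{\exp(\alpha\pi\sinh \ell h)\cosh \ell h}{\tau+\lambda\exp(\pi\sinh \ell h)} .
\end{equation}
By the spectral theorem,
\[
\|\cL^{-\alpha}-\cQ_n(\cL)\|\le E_n:=\sup_{\lambda\ge1}|\lambda^{-\alpha}-\cQ_n(\lambda)|,
\]
and $E_n$ is the supremum of the left-hand side over all admissible $\cL$. The main result of \cite{AN}, formula (47) there, is
\begin{equation}\label{target}
E_n\approx\overline K_\alpha\exp\left(-3.3\sqrt\alpha\,s_n\right),\qquad
s_n=\sqrt{\frac{2\pi^2rn}{\ln(4\pi rn/\mu)}} .
\end{equation}
Here $\overline K_\alpha>0$ is an explicit constant, $r\in(0,1)$ is a parameter, and
\begin{equation}\label{tau}
\tau=\exp\left(\theta s_n/\sqrt\alpha\right)
\end{equation}
with $\theta=0.3$. The derivation relies on expansions of the poles of the integrand, on the numerically observed shape of the error curve, and on approximations valid as $n\to+\infty$.

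We prove that, for steps of the size used in \cite{AN}, the right-hand side of \eqref{target} bounds $E_n$ for all sufficiently large $n$. With $\theta=2-\sqrt2$ this holds for every $r\le1$, and $3.3$ can be replaced by any number below $2+\sqrt2=3.41\ldots$. With $\theta=0.3$ it holds for $r<8/9$, and we show that it is false for $r>8/9$. For finite $n$ we give a different, fully explicit bound; we make no claim about \eqref{target} for small $n$.

The factor $\lambda^{-\alpha}$ in the scalar error, and the idea of choosing $\tau$ to balance small against large $\lambda$, are taken from \cite{AN}. The closest rigorous result we know is due to Rieder \cite{R}. For a different DE rule, on a complex contour, he obtains a bound of type $\exp(-c/\sqrt h)$, uniform in $\lambda$. He locates and counts the poles in a strip, sums their residues, and then trades the decay in $\lambda$ against the distance of the poles from the real axis. We use the same trade-off, but our upper bound needs neither poles nor residues. Tatsuoka et al.\ \cite{T} determined the strip of analyticity of a similar integrand and the resulting rate for a fixed matrix. The comparison of the denominator with its values on the real axis goes back, for $\lambda=\tau$, to Okayama, Matsuo and Sugihara \cite{OMS}. Okayama and Setogawa \cite[Lemma 3.2]{OS} give a $\lambda$-dependent strip estimate for the matrix logarithm.

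Section \ref{sec2} recalls the classical bound for the trapezoidal rule. Section \ref{sec3} revisits the SE estimate of \cite{AN} and is not used afterwards. In Section \ref{sec4} we treat the DE rule, first for scalars and then for operators. The proof of the main theorem occupies Sections \ref{s41}--\ref{s44}, and Section \ref{s45} gives the matching lower bound. Section \ref{sec5} contains a brief summary.

\section{Background on the trapezoidal rule}\label{sec2}

Let $f$ be real on $\R$ and analytic in the closed strip $0\le\operatorname{Im}z\le d$. Assume that $|f(x+iy)|\le Ce^{-c|x|}$ in this strip, for some $C,c>0$. For $h>0$, the Poisson summation formula gives
\begin{equation}\label{poisson}
h\sum_{\ell\in\mathbb Z}f(\ell h)-\int_\R f(x)\,dx
=2\operatorname{Re}\sum_{k\ge1}\int_\R f(x)e^{2\pi ikx/h}\,dx .
\end{equation}
Moving each integral to the line $\operatorname{Im}z=d$ and summing a geometric series yields the following standard result.

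\begin{theorem}[{cf.\ \cite[Theorem 5.1]{TW}}]\label{strip}
Under these assumptions, the modulus of \eqref{poisson} is at most
\[
\frac{2}{e^{2\pi d/h}-1}\int_\R|f(x+id)|\,dx .
\]
\end{theorem}

Both of our integrands are built from the function
\[
F(v)=\frac{\sin(\alpha\pi)}{\pi}\,\frac{e^{\alpha v}}{1+e^v}.
\]
By Euler's beta integral, for real $\omega$,
\begin{equation}\label{beta}
\int_\R F(v)e^{i\omega v}\,dv=\frac{\sin(\alpha\pi)}{\sin(\pi(\alpha+i\omega))},
\qquad\text{so that}\qquad\int_\R F(v)\,dv=1 .
\end{equation}
The last identity is \eqref{rep} with $e^v=t^2\lambda$. Since $\sin(\alpha\pi)\le\pi\mu$, we also have
\begin{equation}\label{decay}
0<F(v)\le\mu e^{-\mu|v|},\qquad v\in\R .
\end{equation}

\section{The single-exponential rule}\label{sec3}

The SE rule is $\lambda^{-\alpha}h\sum_{\ell=-M}^Nf(\ell h)$ with $f(x)=2F(\ln\lambda+2x)$. As in \cite{AN}, we take
\[
M=\left\lceil\frac{\pi^2}{2\alpha h^2}\right\rceil,\qquad
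N=\left\lceil\frac{\pi^2}{2(1-\alpha)h^2}\right\rceil,\qquad m=M+N+1 .
\]
We evaluate \eqref{poisson} directly; see \cite{XYW} for a related use of Poisson summation. By \eqref{beta}, its $k$th integral equals
\[
\lambda^{-i\pi k/h}\,\frac{\sin(\alpha\pi)}{\sin(\alpha\pi+ik\pi^2/h)},
\]
which has modulus at most $\sin(\alpha\pi)/\sinh(k\pi^2/h)$. For $\lambda\ge1$, the omitted terms of the rule add up to at most
\[
\frac{\sin(\alpha\pi)}{\pi}\left(\frac{e^{-2\alpha Mh}}{\alpha}+\frac{e^{-2(1-\alpha)Nh}}{1-\alpha}\right)
\le\frac{\sin(\alpha\pi)}{\pi\alpha(1-\alpha)}\,e^{-\pi^2/h}.
\]
Moreover $\pi\sqrt{2\alpha(1-\alpha)m}=\pi^2/h+O(h)$. Hence, as $h\to0$, the error is bounded uniformly in $\lambda\ge1$ by
\[
\frac{\sin(\alpha\pi)}{\pi}\left(4\pi+\frac1{\alpha(1-\alpha)}+o(1)\right)
\exp\left(-\pi\sqrt{2\alpha(1-\alpha)m}\right).
\]

This is the rate in \cite[(16)]{AN}, where the first bracket is replaced by $3/(\alpha(1-\alpha))$. That constant is too small for $\alpha=1/2$. Indeed, at $\lambda=e^h$ the infinite sum falls short of $\lambda^{-1/2}$ by $(4+o(1))e^{-\pi^2/h}$, truncation lowers it further, and $4>12/\pi$.

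\section{The double-exponential rule}\label{sec4}

For $\lambda,\tau\ge1$ set
\[
L=\ln(\lambda/\tau),\qquad f(z)=F(L+\pi\sinh z)\,\pi\cosh z .
\]
Then $\int_\R f=1$ and $\cQ_n(\lambda)=\lambda^{-\alpha}h\sum_{|\ell|\le n}f(\ell h)$. We write $\cQ_\infty(\lambda)$ for the same sum over all integers.

\subsection{The integrand off the real axis}\label{s41}

Let $z=x+iy$ with $0\le y<\pi/2$, and write $L+\pi\sinh z=p+iq$. Then
\[
p=L+\pi\sinh x\cos y,\qquad
q=\pi\cosh x\sin y=\sqrt{\pi^2\sin^2y+(L-p)^2\tan^2y}.
\]
The triangle inequality in $\R^2$ gives
\begin{equation}\label{triangle}
|q-b(y)|\le|p|\tan y,\qquad\text{where}\quad b(y)=\sqrt{\pi^2\sin^2y+L^2\tan^2y}.
\end{equation}
The function $b$ is increasing, and $b(y)\le(\pi+|L|)\tan y$.

Next, since $|1+e^{p+iq}|=|e^{-iq/2}+e^{p+iq/2}|$, we have
\[
|1+e^{p+iq}|\ge\max\left\{|1-e^p|,\ (1+e^p)\left|\cos\tfrac q2\right|\right\}
=(1+e^p)\max\left\{\left|\tanh\tfrac p2\right|,\left|\cos\tfrac q2\right|\right\}.
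\]
Let $0<\delta\le\pi$. By concavity, both $\tanh(\delta/2)$ and $\sin(\delta/2)$ are at least $\delta/4$. Also $|\cosh z|\le\cosh x$. Therefore, if $|p|\ge\delta$, or if $q$ is at distance at least $\delta$ from the odd multiples of $\pi$, then
\begin{equation}\label{compare}
|f(z)|\le\frac4\delta\,F(p)\,\pi\cosh x .
\end{equation}
For fixed $y$ we have $dp=\pi\cosh x\cos y\,dx$, so the right-hand side has integral $4/(\delta\cos y)$ over $x\in\R$.

\begin{lemma}\label{key}
If $0<d<\pi/2$ and $b(d)<\pi$, then $f$ satisfies the assumptions of Theorem \ref{strip}, and
\[
\int_\R|f(x+id)|\,dx\le\frac{4(1+\tan d)}{(\pi-b(d))\cos d}.
\]
\end{lemma}

\begin{proof}
Put $\delta=(\pi-b(d))/(1+\tan d)$ and let $0\le y\le d$. If $|p|<\delta$, then \eqref{triangle} gives $0\le q\le b(d)+\delta\tan d=\pi-\delta$. Thus the denominator of $f$ has no zero in the strip, and \eqref{compare} holds throughout it. The required decay follows from \eqref{decay}, and the bound follows by integration.
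\end{proof}

\subsection{The scalar error}\label{s42}

Fix $0<\rho<1$ and choose
\[
d=\frac{\rho\pi}{|L|+2\pi}<\frac12 .
\]
Then $\tan d\le d/(1-d)\le\rho\pi/(|L|+\pi)$, so $b(d)\le\rho\pi$. We may therefore apply Lemma \ref{key} and Theorem \ref{strip}, noting that $8(1+\tan\frac12)/(\pi\cos\frac12)<5$.

For the truncation error, \eqref{rule} and \eqref{decay} give, for real $x$,
\[
\lambda^{-\alpha}f(x)\le\tau F(\pi\sinh x)\,\pi\cosh x\le\tau\mu\pi\cosh x\,\exp(-\mu\pi\sinh|x|).
\]
For $x>0$ the last expression has logarithmic derivative $\tanh x-\mu\pi\cosh x$. If $\mu\pi\sinh nh\ge1$, this is negative for $x\ge nh$. Each tail of the sum is then at most the integral of that expression over $[nh,+\infty)$. We have proved the following.

\begin{proposition}\label{scalar}
Let $\lambda,\tau\ge1$, $h>0$, $0<\rho<1$ and $A=2\pi^2\rho/h$. Then
\begin{equation}\label{disc}
|\lambda^{-\alpha}-\cQ_\infty(\lambda)|\le\frac{5}{1-\rho}\,
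\frac{\lambda^{-\alpha}}{\exp\bigl(A/(|L|+2\pi)\bigr)-1}.
\end{equation}
If $\mu\pi\sinh nh\ge1$, then also
\begin{equation}\label{tail}
0\le\cQ_\infty(\lambda)-\cQ_n(\lambda)\le2\tau\exp(-\mu\pi\sinh nh).
\end{equation}
\end{proposition}

\begin{remark}
Lemma \ref{key} also covers the strip used in \cite{AN}. There $d=ry_0$, where $0<r<1$ and $y_0$ is the height of the nearest pole. We have $b(y_0)=\pi$ if $L\ne0$, and $y_0=\pi/2$ if $L=0$. Since $\sin(ry)/\sin y$ increases on $(0,\pi/2]$ and $\cos d\ge\cos y_0$, it follows that $b(d)\le\pi\sin(r\pi/2)$. The discretization error is therefore at most $C_r\lambda^{-\alpha}/(e^{2\pi d/h}-1)$, with $C_r$ depending on $r$ alone. This is the scalar estimate \cite[(23)]{AN}, with a different constant.
\end{remark}

\subsection{The maximum over the spectrum}\label{s43}

\begin{proposition}\label{uniform}
With $\tau,h,\rho,A$ as in Proposition \ref{scalar}, let
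\[
R=\min\left\{\frac{A}{\ln\tau+2\pi},\ \alpha(\ln\tau-2\pi)+2\sqrt{\alpha A}\right\}.
\]
If $R\ge1$ and $\mu\pi\sinh nh\ge1$, then
\begin{equation}\label{explicit}
E_n\le\frac{12}{1-\rho}\,e^{-R}+2\tau\exp(-\mu\pi\sinh nh).
\end{equation}
\end{proposition}

\begin{proof}
Put $u=|L|+2\pi$. For every $\lambda\ge1$,
\[
\alpha\ln\lambda+A/u\ge R .
\]
Indeed, if $\lambda\le\tau$, then $u\le\ln\tau+2\pi$. If $\lambda\ge\tau$, then $\ln\lambda=\ln\tau-2\pi+u$, and $\alpha u+A/u\ge2\sqrt{\alpha A}$.

Define $\Lambda>1$ by $\Lambda^\alpha=e^R/2$. For $1\le\lambda\le\Lambda$ we get $\lambda^\alpha(e^{A/u}-1)\ge e^R-\lambda^\alpha\ge e^R/2$, so the right-hand side of \eqref{disc} is at most $10e^{-R}/(1-\rho)$. Both $\lambda^{-\alpha}$ and $\cQ_\infty(\lambda)$ are positive and decreasing in $\lambda$, by \eqref{rule}. For $\lambda>\Lambda$, the modulus of their difference is therefore at most
\[
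\max\{\Lambda^{-\alpha},\cQ_\infty(\Lambda)\}\le2e^{-R}+\frac{10}{1-\rho}\,e^{-R}.
\]
Adding \eqref{tail} completes the proof.
\end{proof}

\subsection{The choice of $h$ and $\tau$}\label{s44}

We allow any step $h=h_n$ that satisfies, for large $n$,
\begin{equation}\label{step}
\tfrac12\ln n\le nh\le\left(\tfrac12+o(1)\right)\ln n .
\end{equation}
The simplest choice is $h=\ln n/(2n)$. The step in \cite{AN} is $h=n^{-1}\ln(4dn/\mu)$, where $d$ depends on $\lambda$ and must be fixed in the operator case. At both values of $\lambda$ that are balanced there, $d$ is of order $1/s_n$. Then $e^{nh}$ is of order $\sqrt{n\ln n}$, and \eqref{step} holds.

\begin{theorem}\label{main}
Fix $0<\alpha<1$, $0<r\le1$ and $\theta>0$. Let $\tau$ and $h$ satisfy \eqref{tau} and \eqref{step}. Then, as $n\to+\infty$,
\begin{equation}\label{rate}
E_n\le\exp\left(-(\gamma-o(1))\sqrt\alpha\,s_n\right),\qquad
\gamma=\min\left\{\frac{2}{r\theta},\ \theta+2\sqrt{\frac2r}\right\}.
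\end{equation}
In particular, suppose that $\theta=2-\sqrt2$, or that $\theta=0.3$ and $r<8/9$. Then, for all sufficiently large $n$ and every self-adjoint $\cL$ with spectrum in $[1,+\infty)$,
\[
\|\cL^{-\alpha}-\cQ_n(\cL)\|\le\overline K_\alpha\exp\left(-3.3\sqrt\alpha\,s_n\right).
\]
The threshold for $n$ does not depend on $\cL$.
\end{theorem}

\begin{proof}
By \eqref{step}, $\sinh nh\ge(\sqrt n-1)/2$, while $s_n$ and $\ln\tau$ are $o(\sqrt n)$. For large $n$ the last term of \eqref{explicit} is therefore below $e^{-\mu\sqrt n}$, and is negligible. Moreover $2\pi^2/h\sim2s_n^2/r$, so for fixed $\rho$
\[
\frac{R}{\sqrt\alpha\,s_n}\longrightarrow
\min\left\{\frac{2\rho}{r\theta},\ \theta+2\sqrt{\frac{2\rho}r}\right\}.
\]
Since $\rho<1$ is arbitrary, Proposition \ref{uniform} gives \eqref{rate}.

For $\theta=2-\sqrt2$, both terms in $\gamma$ are at least $2+\sqrt2>3.3$. For $\theta=0.3$ we have $\gamma=0.3+2\sqrt{2/r}$, which exceeds $3.3$ exactly when $r<8/9$. Because $\gamma>3.3$ strictly, the stated bound holds for large $n$ whatever the value of $\overline K_\alpha>0$.
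\end{proof}

The two terms in $\gamma$ coincide at $\theta=(2-\sqrt2)/\sqrt r$. This value maximizes $\gamma$ and gives
\begin{equation}\label{best}
E_n\le\exp\left(-\bigl(2\pi(1+\sqrt2)-o(1)\bigr)\sqrt{\frac{\alpha n}{\ln n}}\right).
\end{equation}

\subsection{Exactness of the exponent}\label{s45}

The next result is not needed for Theorem \ref{main}. It shows that nothing was lost in the exponent.

\begin{proposition}\label{lower}
Under the assumptions of \eqref{rate}, $E_n\ge\exp\left(-(\gamma+o(1))\sqrt\alpha\,s_n\right)$. In particular, for $\theta=0.3$ and $r>8/9$, the ratio of $E_n$ to the right-hand side of \eqref{target} tends to $+\infty$.
\end{proposition}

\begin{proof}
Fix $a\ge0$ with $a\ne\theta$, and let $\ln\lambda$ range over the interval of length one that starts at $as_n/\sqrt\alpha$. All limits below are uniform on this interval. We have $|L|\sim|a-\theta|s_n/\sqrt\alpha\to+\infty$ and $h|L|\to0$.

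Define $y_0$ and $d$ by $b(y_0)=\pi$ and $b(d)=2\pi$, so that $y_0\sim\pi/|L|$ and $d\sim2\pi/|L|$. At a pole of $f$ we have $p=0$, and $q=b(y)$ is an odd multiple of $\pi$. The strip $0\le y\le d$ thus contains exactly one pole $z_0=x_0+iy_0$. It satisfies $L+\pi\sinh z_0=i\pi$, and its residue is $-e^{i\alpha\pi}\sin(\alpha\pi)/\pi$.

For large $n$, \eqref{triangle} gives $|q-2\pi|\le|p|$ on the line $y=d$. Hence \eqref{compare} holds with $\delta=1$ on this line, and also throughout the strip for large $|x|$. In particular $\int_\R|f(x+id)|\,dx=O(1)$. Formula \eqref{poisson} remains valid, as $f$ is analytic in a thinner strip, and we move its integrals to $y=d$ across $z_0$. Since $y_0/h$ and $(d-y_0)/h$ tend to $+\infty$, the residue of the term $k=1$ dominates:
\[
\lambda^\alpha\cQ_\infty(\lambda)-1
=4\sin(\alpha\pi)\,e^{-2\pi y_0/h}\left[\sin\left(\alpha\pi+\frac{2\pi x_0}{h}\right)+o(1)\right].
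\]

Now $\cosh^2z_0=1+(i-L/\pi)^2$ and $\operatorname{Re}\cosh z_0>0$. Therefore
\[
\frac{dz_0}{dL}=-\frac1{\pi\cosh z_0}\sim-\frac1{|L|}.
\]
Over our interval the phase $2\pi x_0/h$ changes by $(2\pi+o(1))/(h|L|)\to+\infty$, so the sine equals $1$ at some $\lambda$. The truncation error \eqref{tail} is negligible, as before. At this $\lambda$ the error is
\[
\exp\left(-\alpha\ln\lambda-\frac{2\pi y_0}{h}+O(1)\right)
=\exp\left(-\Bigl(a+\frac{2}{r|a-\theta|}+o(1)\Bigr)\sqrt\alpha\,s_n\right).
\]
The choices $a=0$ and $a=\theta+\sqrt{2/r}$ give the two terms in $\gamma$. Finally, $\gamma<3.3$ when $\theta=0.3$ and $r>8/9$.
\end{proof}

\section{Conclusions}\label{sec5}

The error of the DE rule on the whole half-line $[1,+\infty)$ is controlled by two elementary inequalities. The triangle inequality \eqref{triangle} keeps the denominator of the integrand away from zero, and $\alpha u+A/u\ge2\sqrt{\alpha A}$ takes the place of the minimax analysis. Together they give the explicit bound \eqref{explicit} and, for large $n$, the estimate of Aceto and Novati with the coefficient $0.3$ in $\tau$ replaced by $2-\sqrt2$. Among the scalings \eqref{tau} and steps \eqref{step}, the constant in \eqref{best} is the best possible.

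\end{document}
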